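# Density of Abnormal Points in the Fritz John Type Dual of Generic Underactuated Control-Affine Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fritz John type dual of a control problem allows the cost multiplier $r$ to vanish, and its feasible curves need not obey the state equation. We ask how large the abnormal part $r=0$ of its feasible set is. For autonomous single-input $C^2$ systems without inequality constraints, it is empty for all intervals and end points exactly when the system is triangular in linear coordinates, with nonvanishing couplings. For smooth systems $\dot x=h_0(t,x)+B(x)u$ with fewer inputs than states and generic $B$, it is dense, uniformly in the state and in measure in the control. For given end points and an open dense set of such $B$, the Wolfe dual is unbounded for every smooth cost. So are the Mond-Weir and Fritz John duals, if the cost is also bounded below and coercive in the control. When $B$ has independent columns, an arbitrarily small change of state coordinates produces this unboundedness. For a fully actuated linear-quadratic problem, by contrast, duality survives small perturbations.

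**Keywords:** Control Problem; Fritz John Type Dual; Abnormal Multiplier; Duality Gap; Triangular System; Genericity

## 1. Introduction

Duality for control problems goes back to Mond and Hanson [1], who treated a Wolfe type dual under convexity. Mond and Smart [2] weakened convexity to invexity, and Husain *et al.* [3] studied a Mond-Weir type dual. Further sufficient conditions have followed; see for example [4]. Martin [5] characterized weak duality in nonlinear programming by the existence of an invexity kernel. Arana-Jiménez *et al.* [6] gave a characterization of the same kind for optimality of all Fritz John points of a control problem. These characterizations do not tell which dynamics admit a kernel.

Husain and Srivastav [7] built a dual from the Fritz John conditions, in order to dispense with a regularity assumption. Their proof of weak duality draws its strict inequality from the multiplier $r$ of the cost or the multiplier $y$ of the inequality constraints. It leaves aside the dual points at which both vanish. This raises the question studied here: *when do such points exist, how many are there, and what do they do to the dual value?*

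One might expect them to be rare. Chitour *et al.* [8] showed that generic control-affine systems with drift and at least two inputs have no nontrivial singular minimizers for a given quadratic cost. But the state curve of a dual point need not be a trajectory, and this changes the answer. For generic smooth control-affine systems with fewer inputs than states, we show that abnormal dual points are dense and that the points we construct are limits of normal ones. Hence the older duals of [1] and [3] fail as well. The failure holds for *every* smooth cost that is bounded below and coercive in the control. In this it differs from results such as [9], where nonlinearity is shown to cause nonuniqueness for *some* tracking cost.

Two ingredients are borrowed. Section 3 characterizes the triangular systems of Korobov [10] by an adjoint version of the reasoning used for uniformly observable single-output systems [11]. The tracking of curves by bracket generating systems is classical; see [12–14]. The main new step is Lemma 2: the abnormal dual constraints, together with the integral constraint, themselves form a bracket generating system.

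## 2. The Control Problem and Its Duals

Let $I=[a,b]$ with $a<b$, and let $f,g,h$ be continuously differentiable on $I\times\mathbb R^n\times\mathbb R^m$. States are $C^1$, controls are piecewise continuous, and multipliers are continuous and piecewise $C^1$. We write $f_x,f_u$ for gradients and $g_x,h_x$, etc. for Jacobian matrices. "Smooth" means $C^\infty$.

**(CP):** Minimize $J(x,u)=\int_I f(t,x,u)\,dt$ subject to
$$x(a)=\alpha,\quad x(b)=\beta,\quad \dot x=h(t,x,u),\quad g(t,x,u)\le0 .$$

The dual of [7] is the following. We give $\dot z$ the sign that it has in the necessary conditions of that paper.

**(FrCD):** Maximize $J(x,u)$ subject to $x(a)=\alpha$, $x(b)=\beta$ and
$$rf_x+g_x^Ty+h_x^Tz+\dot z=0,\qquad rf_u+g_u^Ty+h_u^Tz=0, \tag{1}$$
$$\int_I y^Tg\,dt\ge0,\qquad S:=\int_I z^T(h-\dot x)\,dt\ge0, \tag{2}$$
$$(r,y(t))\ge0,\qquad (r,y(t),z(t))\ne0,\qquad t\in I. \tag{3}$$

The Mond-Weir dual **(MWCD)** sets $r=1$ and replaces the inequalities (2) by their sum. The Wolfe dual **(WCD)** sets $r=1$, omits (2), and maximizes $J+\int_Iy^Tg\,dt+S$.

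An *abnormal arc* is a triple $(x,u,z)$, with $z$ nowhere zero, such that
$$\dot z=-h_x^Tz,\qquad h_u^Tz=0. \tag{4}$$
The state equation is not required. Replacing $z$ by $-z$ if necessary, we have $S\ge0$. So an abnormal arc on $I$ with end points $\alpha,\beta$ gives a feasible point of (FrCD) with $r=0$ and $y=0$, whatever $f$ and $g$ are. We call it an *abnormal point*.

Vector fields are *bracket generating* if they and their iterated Lie brackets span every tangent space. We use the Chow-Rashevskii theorem in the form given by its usual proof [13, Section 3.2].

**Proposition 1.** *Let $X_1,\dots,X_k$ be smooth bracket generating vector fields on a connected manifold $W$, and let $q_0,q_1\in W$. There are indices $i_1,\dots,i_N$ and $c^0\in\mathbb R^N$ such that the composition of flows*
$$c\mapsto e^{c_NX_{i_N}}\circ\dots\circ e^{c_1X_{i_1}}(q_0)$$
*is defined near $c^0$, takes $c^0$ to $q_1$, and is a submersion at $c^0$.*

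**Lemma 1 (Steering).** *In the same setting, let $X_0(t,q)$ be smooth, and let $q^*:[t_0,t_1]\to W$ solve $\dot q=X_0$. For every small $\tau>0$ there is a linear family $w_c$, $c\in\mathbb R^N$, of smooth controls supported in $(t_1-\tau,t_1)$ with the following property. For some $c^*$, the solution of*
$$\dot q=X_0(t,q)+\sum_i (w_c)_i X_i(q),\qquad q(t_0)=q^*(t_0),$$
*stays in $W$ and ends at $q_1$, and $c\mapsto q(t_1)$ is a submersion at $c^*$.*

**Proof:** Apply Proposition 1 with $q_0=q^*(t_1)$. Take smooth functions $\rho_1,\dots,\rho_N\ge0$ of integral one, with disjoint consecutive supports in $(0,1)$. Write $t=t_1-\tau+\tau\sigma$ and put $w_c=\tau^{-1}\sum_jc_j\rho_j(\sigma)e_{i_j}$. For $0\le\sigma\le1$ the equation becomes
$$\frac{dq}{d\sigma}=\tau X_0(t,q)+\sum_jc_j\rho_j(\sigma)X_{i_j}(q),\qquad q|_{\sigma=0}=q^*(t_1-\tau).$$
Its end point depends smoothly on $(\tau,c)$ up to $\tau=0$, where it is the map of Proposition 1. The implicit function theorem gives $c^*$. ∎

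## 3. Absence of Abnormal Points

**Theorem 1 (Triangularity).** *Let $m=1$ and let $h=h(x,u)$ be of class $C^2$. The following are equivalent.*

1. *(FrCD) has no abnormal point, for any interval and any end points.*
2. *After a linear change of state coordinates, and with $x_{n+1}=u$,*
$$h_i=h_i(x_1,\dots,x_{i+1}),\qquad \partial h_i/\partial x_{i+1}\neq0\ \text{ everywhere},\qquad i=1,\dots,n.$$

**Proof:** Linear changes of coordinates preserve abnormal arcs. Assume statement 2, and let $z$ satisfy (4). Then $z_n\,\partial h_n/\partial u=0$, so $z_n=0$. If $z_{i+1}=\dots=z_n=0$, then $0=\dot z_{i+1}=-z_i\,\partial h_i/\partial x_{i+1}$, so $z_i=0$. Hence $z=0$.

For the converse we use induction on $n$, assuming only that there is no abnormal arc with $\theta=(x,u)$ of class $C^1$. The vector $h_u$ never vanishes, since otherwise a constant $\theta$ would give such an arc. This settles $n=1$.

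Let $n>1$, and suppose that the direction of $h_u$ is not constant. Then $Dh_u(\theta_0)\eta\notin\mathbb R\,h_u(\theta_0)$ for some $\theta_0$ and $\eta$. Choose $z_0$ with
$$z_0^Th_u(\theta_0)=0,\qquad z_0^TDh_u(\theta_0)\eta\ne0 .$$
The implicit function theorem gives a $C^1$ map $\theta(z)$ near $z_0$ with $z^Th_u(\theta(z))=0$. Solving $\dot z=-h_x(\theta(z))^Tz$ from $z_0$ for a short time yields a $C^1$ abnormal arc, a contradiction.

We may therefore take $h_u$ parallel to $e_n$. Then $(h_1,\dots,h_{n-1})$ is independent of $u$, and defines a system with $n-1$ states and input $x_n$. Any $C^1$ abnormal arc of that system extends to one of $h$ on setting $u=0$ and $z_n=0$. The induction hypothesis completes the proof. ∎

**Remark 1.** With two inputs there need be no constant input direction. Let
$$h=(e^{u_2}\cos u_1,\ e^{u_2}\sin u_1,\ x_3+e^{u_2})^T .$$
The normals $(\cos u_1,\sin u_1,-1)$ of the planes $\operatorname{Im}h_u$ span $\mathbb R^3$, so these planes have no common line. Yet (4) forces $z_1^2+z_2^2=z_3^2$, $\dot z_1=\dot z_2=0$ and $\dot z_3=-z_3$, whence $z=0$. We claim no normal form for $m\ge2$.

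## 4. Density of Abnormal Points

From here through Theorem 4, we assume that
$$h=h_0(t,x)+B(x)u,\qquad 1\le m<n, \tag{5}$$
and that $f,h_0,B$ are smooth. Put
$$\Phi_z(x)=B(x)^Tz,\qquad G(x,z)=D\Phi_z(x)\in\mathbb R^{m\times n}.$$
Thus $h_u^Tz=\Phi_z(x)$ and $h_x^Tz=h_{0x}^Tz+G^Tu$. A function is *flat* at a point if it vanishes there with all its derivatives.

**Definition.** A point $x$ is *twisted* if

- **(T1)** $\operatorname{rank}B(x)=m$,

and if, for every $z\neq0$ with $\Phi_z(x)=0$,

- **(T2)** $\operatorname{rank}G(x,z)=m$;
- **(T3)** there is no $v\ne0$ for which $\tau\mapsto\Phi_z(x+\tau v)$ is flat at $0$.

Conditions (T2) and (T3) say that $\{\Phi_z=0\}$ is a regular level set with which no straight line has contact of infinite order at $x$. Let $O$ be the set of twisted points.

Suppose $B_k\to B$ locally uniformly with all derivatives, $x_k\to x$, and $x_k$ is not twisted for $B_k$. Passing to limits of the unit vectors that witness the failure, we see that $x$ is not twisted for $B$. So twistedness is an open condition in $(B,x)$, and in particular $O$ is open. Theorem 4 will show that $O$ is generically connected and dense.

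**Theorem 2 (Density).** *Assume (5). Let $\gamma:I\to O$ be continuous, with $\gamma(a)=\alpha$ and $\gamma(b)=\beta$. Let $\omega:I\to\mathbb R^m$ be smooth, and let $\varepsilon>0$. For all sufficiently small $r\ge0$, including $r=0$, there are smooth feasible points $(x^r,u^r,r,0,z^r)$ of (FrCD) such that*

1. *$|x^r(t)-\gamma(t)|<\varepsilon$ on $I$;*
2. *$u^r=\omega$ outside a set of measure less than $\varepsilon$;*
3. *$(x^r,u^r,z^r)$ depends continuously on $r$ in the $C^1$ norm, and $S=1$ at $r=0$.*

For the proof we regard (4) as a control system. Let
$$M=\{(x,z):x\in O,\ z\ne0,\ \Phi_z(x)=0\},\qquad Q=M\times\mathbb R .$$
By (T1), $M$ is a vector bundle of rank $n-m$ over $O$ with its zero section removed. By (T2), we can define $G^+=G^T(GG^T)^{-1}$ and the projection $P=\mathrm{Id}-G^+G$ onto $\ker G$. On $Q$, with controls $(u,v)\in\mathbb R^m\times\mathbb R^n$, consider
$$\dot z=\zeta:=-h_{0x}^Tz-G^Tu,\qquad \dot x=Pv-G^+B^T\zeta,\qquad \dot s=z^Th_0+x^T\zeta . \tag{6}$$
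This system is tangent to $Q$, because $G\dot x+B^T\dot z=0$. Its solutions are abnormal arcs. Since $z^TB=0$, integration by parts gives
$$S=\big[s-z^Tx\big]_a^b . \tag{7}$$

**Lemma 2.** *The vector fields multiplying $v_j$ and $u_i$ in (6) are bracket generating on $Q$.*

**Proof:** In the order $(x,z,s)$, these fields are
$$V_j=(Pe_j,0,0),\qquad U_i=(G^+B^TG^Te_i,\ -G^Te_i,\ -x^TG^Te_i).$$
Fix $(x,z,s)\in Q$, and let $L$ be the span there of the fields and their brackets. The $V_j$ span the kernel of the differential of $\Pi(x,z,s)=(z,s)$. It therefore suffices to show that $d\Pi(L)=\mathbb R^{n+1}$.

Suppose instead that $(p,\lambda)\ne0$ annihilates $d\Pi(L)$, and consider the function $\ell=p^Tz+\lambda s$ on $Q$. Since $V_j\ell\equiv0$,
$$[V_{j_1},[\dots,[V_{j_k},U_i]\dots]]\,\ell=V_{j_1}\cdots V_{j_k}(U_i\ell).$$
All these quantities, including those with $k=0$, vanish at the chosen point. The $V_j$ span the tangent spaces of $C=\{\xi:\Phi_z(\xi)=0\}$ near $x$, and $-U_i\ell$ is the $i$-th component of
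$$F(\xi)=G(\xi,z)(p+\lambda\xi).$$
Hence the restriction of $F$ to $C$ is flat at $x$.

Let $T=\ker G(x,z)$, which has dimension $n-m\ge1$. Near $x$, write $C$ as a graph
$$\xi=x+\eta+\kappa(\eta),\qquad \eta\in T,\quad \kappa(\eta)\in T^\perp,\quad \kappa(0)=0,\quad \kappa'(0)=0 .$$
The vector $v_0=p+\lambda x$ lies in $T$, because $F(x)=0$. The matrix $G(\xi,z)$ annihilates $e+\kappa'(\eta)e$ for every $e\in T$. Therefore
$$F(\xi)=G(\xi,z)\big[\lambda\kappa(\eta)-\kappa'(\eta)(v_0+\lambda\eta)\big].$$
As $G(\xi,z)$ is invertible on $T^\perp$, the expression in square brackets is flat at $\eta=0$.

If $v_0\ne0$, put $v=v_0$ and $\nu=1$. If $v_0=0$, then $\lambda\ne0$; take any nonzero $v\in T$ and put $\nu=0$. In both cases $k(\tau)=\kappa(\tau v)$ has the property that
$$\lambda k(\tau)-(\nu+\lambda\tau)k'(\tau)\quad\text{is flat at }0. \tag{8}$$
Suppose $k$ had a first nonzero Taylor term $k_j\tau^j$, necessarily with $j\ge2$. The first term in (8) would be $-jk_j\tau^{j-1}$ if $\nu=1$, and $\lambda(1-j)k_j\tau^j$ if $\nu=0$. Neither vanishes, so $k$ is flat. Since $\Phi_z(x+\tau v+k(\tau))=0$, the function $\Phi_z(x+\tau v)$ is flat too. This contradicts (T3). ∎

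**Proof of Theorem 2:** *The case $r=0$.* A vector bundle over an interval is trivial. So $\gamma$ lifts to a continuous path $\Gamma=(\gamma,\bar z,\bar s)$ in $Q$, and we may choose $\bar s$ with $[\bar s-\bar z^T\gamma]_a^b=1$. Let $X_0$ be the right side of (6) with $u=\omega(t)$ and $v=0$.

Cover $\Gamma(I)$ by finitely many connected open subsets of $Q$ whose projections to $O$ have diameter less than $\varepsilon$. The field $X_0$ is bounded on a compact neighbourhood of $\Gamma(I)$. Hence, for a sufficiently fine partition $a=t_0<\dots<t_l=b$ and each $i$, one member $W_i$ of the cover contains both $\Gamma([t_{i-1},t_i])$ and the trajectory of $X_0$ on $[t_{i-1},t_i]$ starting at $\Gamma(t_{i-1})$.

By Lemmas 1 and 2, we can steer $\Gamma(t_{i-1})$ to $\Gamma(t_i)$ inside $W_i$ by adding to $(\omega,0)$ a smooth control supported in an interval of length less than $\varepsilon/l$. Together these give a smooth abnormal arc from $\alpha$ to $\beta$ with properties 1 and 2. By (7), $S=1$.

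Now let the parameter $c$ of Lemma 1 vary on the last subinterval, and denote the controls on $I$ by $(u_c,v_c)$. The projection $Q\to O$ is a submersion, so $c\mapsto x(b)$ is a submersion at the value $c^*$ just used.

*The case $r>0$.* Put $G_r=G+rf_{ux}$. For small $r$ it has rank $m$ near the arc constructed above. With $(u,v)=(u_c,v_c)$, solve in $\mathbb R^{2n}$
$$\dot z=\zeta_r:=-rf_x-h_x^Tz,$$
$$\dot x=(\mathrm{Id}-G_r^+G_r)v-G_r^+\big(B^T\zeta_r+rf_{ut}+rf_{uu}\dot u\big),$$
with initial values
$$x(a)=\alpha,\qquad z(a)=\bar z(a)-rB(B^TB)^{-1}f_u\big|_{(a,\alpha,\omega(a))}.$$
The quantity $rf_u+B^Tz$ vanishes at $t=a$. Its time derivative is
$$rf_{ut}+G_r\dot x+rf_{uu}\dot u+B^T\dot z=0 .$$
Thus (1) holds with $y=0$.

At $r=0$ these equations reduce to those for $(x,z)$ in (6). So the solution exists on $I$ and depends smoothly on $(r,c)$ near $(0,c^*)$. The implicit function theorem gives a smooth $c(r)$, with $c(0)=c^*$, for which $x(b)=\beta$. Properties 1–3 hold for small $r$, and $S>0$ by continuity. Hence (2) and (3) hold as well. ∎

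**Remark 2.** Convergence of the controls in measure cannot in general be improved to convergence in $L^1$. Under $L^1$ convergence, a subsequence of the normalized solutions of (4) converges to a nonzero solution along $(\gamma,\omega)$. The linearization along $(\gamma,\omega)$ would then be uncontrollable.

## 5. Failure and Stability of Duality

Call $f$ *coercive in the control* if $f(t,x,u)\to\infty$ as $|u|\to\infty$, for each $(t,x)$.

**Theorem 3 (Values of the Duals).** *Assume (5), and let $\alpha,\beta$ lie in the same component $O_0$ of $O$. Then the following hold for every interval $I$, every smooth $f$ and $h_0$, and every $g$.*

1. *$\sup(\mathrm{WCD})=+\infty$.*
2. *If $f$ is bounded below, then $\sup(\mathrm{FrCD})$ and $\sup(\mathrm{MWCD})$ are at least*
$$\int_I\ \sup_{(x,u)\in O_0\times\mathbb R^m}f(t,x,u)\,dt . \tag{9}$$
*For (FrCD), the abnormal points alone give this bound.*
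3. *Let $f$ be bounded below. If $f$ is coercive in the control, both of these suprema are $+\infty$. If $O_0$ is dense, both equal $\int_I\sup_{\mathbb R^n\times\mathbb R^m}f\,dt$.*

**Proof:** Apply Theorem 2 to any path from $\alpha$ to $\beta$ in $O_0$. For $r>0$, the point $(x^r,u^r)$ with multipliers $(1,0,z^r/r)$ is feasible for (WCD) and (MWCD). Its Wolfe objective is
$$J(x^0,u^0)+o(1)+\frac{1+o(1)}{r},$$
which tends to $+\infty$ as $r\downarrow0$. This proves part 1.

For part 2 we may assume $f\ge0$. Let $(\theta_j)$ be a dense sequence in $O_0\times\mathbb R^m$. By monotone convergence, $\int_I\max_{j\le N}f(t,\theta_j)\,dt$ tends to (9). Given a number $\Lambda$ less than (9), uniform continuity in $t$ therefore yields a step function $\theta(t)$, with values among the $\theta_j$, such that $\int_If(t,\theta)\,dt>\Lambda$.

Since $O_0$ is path connected, we can change $\theta$ on intervals of small total length to obtain a pair $(\gamma,\omega)$ as in Theorem 2. Because $f\ge0$, we still have $J(\gamma,\omega)>\Lambda$. For the same reason, properties 1 and 2 of Theorem 2 give $J(x^r,u^r)>\Lambda$ when $\varepsilon$ is small. This holds both for $r=0$ and for small $r>0$, and proves part 2.

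Part 3 follows from part 2 and the obvious bound $J\le\int_I\sup f\,dt$. ∎

We next show that the hypothesis of Theorem 3 is generic, and that a change of coordinates alone can bring it about.

**Theorem 4 (Genericity).** *Let $1\le m<n$, let $B$ be smooth, and fix $\alpha,\beta$.*

1. *For almost every $n\times m$ matrix $R$ of polynomials of degree at most $2n-1$, the twisted set of $B+R$ is connected, dense, and contains $\alpha$ and $\beta$.*
2. *The matrices $B$ satisfying the hypothesis of Theorem 3 form an open dense set, in both the compact-open and the Whitney $C^\infty$ topologies.*
3. *Suppose $B$ has rank $m$ along some path from $\alpha$ to $\beta$. Then there are diffeomorphisms $\phi$ of $\mathbb R^n$ such that the system written in the coordinates $\phi(x)$ satisfies the hypothesis of Theorem 3. They can be chosen to fix $\alpha$ and $\beta$, to equal the identity outside a fixed compact set, and to be arbitrarily $C^\infty$-close to the identity.*

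**Proof:** We use the following count. Let $\mathcal P$ be open in a finite-dimensional space, let $N$ be a manifold, and let $F:N\times\mathcal P\to\mathbb R^k$ be smooth, with surjective derivative in the second variable. If $\dim N<k$, then $F^{-1}(0)$ is empty or a manifold of dimension less than $\dim\mathcal P$. So $F(\cdot,R)$ has no zero for almost every $R\in\mathcal P$.

*Part 1.* Fix a line $L\subset\mathbb R^n$. Write $\tilde B=B+R$, and let $\tilde G$ be the corresponding matrix $G$. If a condition fails at $x\in L$, then the expression in its row below vanishes for some unit vectors $w\in\mathbb R^m$ and $z,v\in\mathbb R^n$.

| Condition | $F$ | Variables | $\dim N$ | $k$ |
|---|---|---|---|---|
| (T1) | $\tilde B(x)w$ | $x,w$ | $m$ | $n$ |
| (T2) | $\big(\tilde B(x)^Tz,\ \tilde G(x,z)^Tw\big)$ | $x,z,w$ | $n+m-1$ | $n+m$ |
| (T3) | $\partial_\tau^j\, z^T\tilde B(x+\tau v)e_1$ at $\tau=0$, for $0\le j<2n$ | $x,z,v$ | $2n-1$ | $2n$ |

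The Taylor coefficients of $R$ at $x$ are arbitrary up to order $2n-1$, so each $F$ has surjective derivative in $R$. Thus, for almost every $R$, all points of $L$ are twisted. Apply this to the countably many lines through two points of $\mathbb Q^n\cup\{\alpha,\beta\}$. Their union is connected and dense, and so is every set containing it.

*Part 2.* Openness follows from the openness of twistedness in $(B,x)$ and the compactness of a path. For density, use $B+\chi R$, where $R$ is small and as in part 1, and $\chi$ is a compactly supported smooth function equal to $1$ near the segment $[\alpha,\beta]$.

*Part 3.* We may take the path to be polygonal, and cover it by finitely many bounded open segments $L$ on which $B$ has rank $m$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near these segments. Put $\phi=\mathrm{id}+\chi R$, where $R$ ranges over small polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $2n+3$ that vanish at $\alpha$ and $\beta$. The new input matrix at $\phi(x)$ is $D\phi(x)B(x)$, so (T1) holds on $\phi(L)$.

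At a given $x$, the Taylor coefficients of $R$ of orders $2,\dots,2n+1$ can be varied freely without changing $R(x)$ or $DR(x)$. Indeed, the zeros at $\alpha,\beta$ can be restored by adding a term $\ell^{2n+2}(c_0+c_1\ell)$, where $c_0,c_1\in\mathbb R^n$ and $\ell$ is an affine function that vanishes at $x$ and is injective on $\{x,\alpha,\beta\}$.

Twistedness is invariant under affine changes of coordinates. To test it at $\phi(x)$, we may therefore replace $\phi$ by
$$\psi=x+D\phi(x)^{-1}\big(\phi-\phi(x)\big),\qquad\text{so that}\quad\psi(x)=x,\quad D\psi(x)=\mathrm{Id}.$$
The pairs $(x,z)$ with $x\in L$, $|z|=1$ and $B(x)^Tz=0$ form a manifold of dimension $n-m$.

If (T2) fails, then for some such pair and some unit vector $w$,
$$z^TD^2\psi(x)\big(B(x)w,\,\cdot\,\big)+w^TG(x,z)=0 .$$
These are $n$ equations in $n-1$ variables $(x,z,w)$. Their derivative in $R$ is surjective, since a symmetric matrix can send the nonzero vector $B(x)w$ to any vector. The count applies.

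If (T3) fails, then for some such pair and some unit vector $v$, with $\xi(\tau)=\psi^{-1}(x+\tau v)$,
$$F_j:=\partial_\tau^j\big[z^TD\psi(\xi(\tau))B(\xi(\tau))e_1\big]_{\tau=0}=0,\qquad j=1,\dots,2n .$$
Here $F_j$ equals $z^TD^{j+1}\psi(x)\big(v,\dots,v,B(x)e_1\big)$ plus terms involving derivatives of $\psi$ of order at most $j$. The leading term is a nonzero linear function of $D^{j+1}\psi(x)$, because $z$, $v$ and $B(x)e_1$ are nonzero. This triangular structure makes the derivative of $(F_1,\dots,F_{2n})$ in $R$ surjective. There are $2n-m-1<2n$ variables $(x,z,v)$, so the count applies again.

Hence, for almost every small $R$, the image of the path under $\phi$ consists of twisted points. ∎

If (CP) is feasible and a dual is unbounded, weak duality fails. So no invexity hypothesis that implies weak duality for that dual can hold. Part 3 shows that this is not a property of (CP) itself, which a change of state coordinates leaves unchanged. The change adds to the adjoint equation a term containing $D^2\phi$ and the defect $h-\dot x$. This term vanishes on trajectories but not at general dual points.

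**Example.** Minimize $\frac12\int_I u^2\,dt$ for the double integrator $\dot x_1=u$, $\dot x_2=x_1$. The problem is convex and has no abnormal points, so all three duals are exact. Introduce the global polynomial coordinates
$$\xi_2=x_2+\tfrac12x_1^2,\qquad \xi_1=x_1+\tfrac12\xi_2^2 .$$
With $x_1=\xi_1-\frac12\xi_2^2$, we get
$$B=(1+x_1\xi_2,\ x_1)^T\ne0,\qquad \Phi_z=z_1+x_1(z_1\xi_2+z_2).$$
If $\Phi_z$ and its derivative in $x_1$ at fixed $\xi_2$ both vanish, then $z=0$. This gives (T2).

If (T3) failed, the polynomial $\Phi_z$ would vanish on a line in the $\xi$-plane. For $z_1\ne0$, both factors $x_1$ and $z_1\xi_2+z_2$ would be constant on that line, which is impossible. For $z_1=0$, the line would lie in the parabola $\xi_1=\frac12\xi_2^2$. Hence $O=\mathbb R^2$. In the coordinates $\xi$, all three duals have value $+\infty$, for every interval and all end points.

The next result shows that the restriction $m<n$ cannot be dropped.

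**Theorem 5 (Stability).** *Let $f=\frac12(|x|^2+|u|^2)$, with no inequality constraints, and let*
$$h=Ax+B_0u+p(x)+R(x)u .$$
*Here $A,B_0$ are constant, and $p,R$ are smooth and supported in a fixed ball $K$ whose interior contains $\alpha$ and $\beta$. Put $\delta=\|p\|_{C^2}+\|R\|_{C^2}$.*

1. *If $\operatorname{rank}B_0=n$, then $\min(\mathrm{CP})=\max(\mathrm{FrCD})$ whenever $\delta$ is sufficiently small.*
2. *If $m<n$ and $(A,B_0)$ is controllable, there are perturbations with arbitrarily small $\delta$ for which (CP) is feasible and $\sup(\mathrm{FrCD})=+\infty$.*

**Proof:** *Part 1.* Let $B=B_0+R$, and let $C$ denote constants independent of the small perturbation and of the dual point. We have $|z|\le C|B(x)^Tz|$. Hence $r\ne0$ at every dual point, and we normalize $r=1$. Then
$$u=-B^Tz,\qquad \dot z=-x-A^Tz-p_x^Tz-G^Tu,\qquad |z|\le C|u|,\qquad |G|\le C\delta|z| .$$
Put $E^2=\int_I(|x|^2+|u|^2)\,dt$. It follows that
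$$\|z\|_\infty\le C\|z\|_1+\|\dot z\|_1\le C(E+\delta E^2).$$
Integrating by parts, and using that $p$ and $G$ vanish for $x\notin K$, we get
$$0\le S=-E^2+\int_I\big(z^T(p-p_xx)-u^TGx\big)dt-[z^Tx]_a^b\le-E^2+CE+C\delta E^2 .$$
For small $\delta$ this bounds $E$, and therefore $\|z\|_\infty$ and $\|u\|_\infty$, uniformly over the dual feasible set.

Let $(\bar x,\bar u)$ be feasible for (CP), and put $H=f+z^Th$. The first order Taylor remainder of $R(x)u$ is
$$\big[R(\bar x)-R(x)-DR(x)(\bar x-x)\big]u+\big[R(\bar x)-R(x)\big](\bar u-u).$$
Since $H_x=-\dot z$ and $H_u=0$ at the dual point, the bounds on $u$ and $z$ give
$$H(\bar x,\bar u)-H(x,u)+\dot z^T(\bar x-x)\ge\big(\tfrac12-C\delta\big)\big(|\bar x-x|^2+|\bar u-u|^2\big)\ge0 .$$
Integration yields $J(\bar x,\bar u)\ge J(x,u)+S\ge J(x,u)$, which is weak duality.

Every $C^1$ curve is a trajectory, so (CP) is feasible. The direct method gives a minimizer among $L^2$ controls, since $h$ is affine in $u$, $B$ is bounded, and the drift grows linearly. The end point map has surjective derivative, so the Lagrange multiplier rule gives (1) with $r=1$. In particular $u=-B^Tz$ is continuous. The minimizer is thus feasible for both problems, with $S=0$.

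*Part 2.* Take $p=0$ and a small $R$ supported in $K$, as in the proof of part 2 of Theorem 4. Theorem 3 gives $\sup(\mathrm{FrCD})=+\infty$. By controllability, there is an $n$-dimensional space of smooth controls on which the unperturbed end point map is an affine bijection onto $\mathbb R^n$. By the implicit function theorem, $\beta$ remains reachable for small $\delta$. ∎

**Remark 3.** The abnormal points in part 2 use large controls. The controllability Gramian depends continuously on $(h_x,h_u)\in L^1\times L^\infty$, so $\delta(1+\|u\|_1)$ is bounded away from zero at every abnormal point. Control bounds in $g$ do not exclude these points, because $y=0$. Our theorems concern the duals as formulated in Section 2, and not their restrictions to a bounded set of controls.

## 6. Mathematical Programming Problems

For the static program of minimizing $f(\theta)$ subject to $h(\theta)=0$, the abnormal points of the Fritz John dual are the points at which $Dh$ is not surjective. They form a closed set. If they are dense, then every feasible point of the program is abnormal. The control dual behaves differently. In the Example, the linearization along every trajectory is controllable, and still the abnormal dual points are dense in the sense of Theorem 2.

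Nor can the static rank conditions rule out abnormal points of the control dual. For $\dot x_1=x_2+u^2$, $\dot x_2=u$, the map $h$ is a submersion, and the pair $(h_x,h_u)$ satisfies the Kalman condition at every point. Nevertheless $z=(1,-t)^T$ and $u=t/2$ solve (4) along every curve $x$, on every interval.

## 7. Conclusion

The abnormal points of the Fritz John type dual record the loss of linear controllability along arbitrary curves. Among autonomous single-input $C^2$ systems, only the triangular ones of Theorem 1 avoid them for all boundary data. For generic smooth underactuated systems of the form (5) they are dense. Normal points close to them make the Wolfe dual unbounded for every smooth cost, and all three duals are unbounded when the cost is also bounded below and coercive in the control. Weak duality for such problems therefore requires a nongeneric system written in nongeneric state coordinates. A classification of the multi-input systems without abnormal points is left open.
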